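# Generic geometric convergence of the subgradient extragradient algorithm on thin compact sets in $L_p$, $1<p\le 2$, and the exact threshold for boxes in $l_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a separable closed subspace of $L_p$, $1<p\le2$, and let $f:E\to E^*$ be monotone and Lipschitz. We study the Krasnoselskii-type subgradient extragradient algorithm, with its usual constant step, for the variational inequality with operator $f-b$ on a compact convex set $C$. If the Kolmogorov widths of $C$ are $O(n^{-16/(p-1)})$, then for a prevalent set of $b\in E^*$ every step contracts the Lyapunov distance to the solution by a fixed factor. The iterates therefore converge in norm at a geometric rate. No strong monotonicity, error bound or weak continuity of the duality map is assumed.

In $l_p$, the same conclusion holds for all $f$ and all closed convex subsets of the box $\{|x_i|\le a_i\}$ if and only if $\sum a_i^{p(p-1)/(2p-1)}<\infty$. When $b$ has independent Gaussian coordinates with standard deviations $\sigma_i$, it holds almost surely for all such problems if and only if $\sum a_i^{p-1}/\sigma_i<\infty$. In that case we give a dimension-free bound on the contraction factor.

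**MSC:** 47J20; 47J25; 47H05; 46B20; 60B11

**Keywords:** Subgradient extragradient algorithm; Variational inequality; Geometric convergence; Duality map; Prevalence

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $f:E\to E^*$ be monotone and $K$-Lipschitz. Given a right-hand side $b\in E^*$, we seek $x\in C$ such that
$$\langle y-x,f(x)-b\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $\mathrm{VI}(f-b,C)$ for the set of solutions.

In Hilbert space, Korpelevich's extragradient method [15] solves (1.1) with two projections onto $C$ per step. Censor *et al.* [9] replaced the second one by a projection onto a half-space. Chidume and Nnakwe [10] carried this method to Banach spaces (Algorithm 1 below) and obtained the following result.

**Theorem 1.1** (Chidume and Nnakwe, [10]) *Let $E$ be uniformly smooth and 2-uniformly convex, with weakly sequentially continuous normalized duality map $J$. If* (1.1) *is solvable and the constant step is small enough, then Algorithm 1 converges weakly to a solution.*

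Section 5 of [10] gives two reasons for interest in the algorithm. It is intended for $l_p$, $1<p\le2$, and, having constant parameters, it is expected to converge like a geometric progression. Neither point follows from Theorem 1.1.

First, the normalized duality map of $l_p$ is not weakly sequentially continuous when $p\ne2$, as the sequence $e_1+e_n$ shows (see [19]). Second, geometric convergence can fail on the real line. If $f(x)=x^3$ on $C=[-1,1]$ and $b=0$, the error has order $k^{-1/2}$.

The usual remedy, strong monotonicity, is unavailable. For $p<2$, no map from $l_p$ to its dual is both Lipschitz and strongly monotone, because a Gâteaux derivative would give an equivalent Hilbert norm (compare [7]). Moreover, $J$ is Lipschitz on no ball. Singularities of this kind can make Bregman methods sublinear even for strongly monotone problems in finite dimensions [5].

We show that geometric convergence nevertheless holds for **every** monotone Lipschitz $f$ and **almost every** $b$, provided that $C$ is thin enough. Here geometric convergence means a fixed contraction factor at every step (Definition 4.1). "Almost every" refers to a specified Gaussian measure or to prevalence (Definition 3.1). Let $1<p\le 2$.

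- In $l_p$, the statement holds for all closed convex subsets of the box $\{|x_i|\le a_i\}$ exactly when $\sum a_i^{p(p-1)/(2p-1)}<\infty$. For each Gaussian product measure there is also an exact criterion, with a quantitative rate (Theorem 4.7).
- For $a_i=i^{-s}$, the transition occurs at $s=\frac1p+\frac1{p-1}$. This threshold is unchanged if one asks only for an $O(\rho^k)$ error from the starting point $0$ (Corollary 4.8).
- In any separable closed subspace of $L_p$, the statement holds whenever the Kolmogorov widths of the compact set $C$ are $O(n^{-16/(p-1)})$ (Theorem 4.9).

In Euclidean $\mathbb R^n$, geometric convergence for almost every $b$ can be deduced from Mignot's differentiability theorem [16] and the error-bound method of Tseng [17]. Anagnostides and Sandholm [4] proved polynomial bounds for Euclidean methods on randomly perturbed matrix games. In Banach spaces, Bargetz and Medjic [6] obtained linear rates for Bregman projections onto subspaces under regularity assumptions.

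The main new step here is Lemma 4.5. It shows that, at a typical solution, the constraint is stiff in every direction in which $J$ is singular.

## 2 Methods

Section 3 collects estimates for the geometry of $L_p$ and for Gaussian measures. Section 4 reduces geometric convergence to an inequality on $C$. We prove that inequality with high probability in finite dimensions, with constants independent of the dimension, and pass to the limit. Section 5 discusses the scope of the results.

Several ideas are borrowed. The contact set of a convex envelope comes from the Alexandrov–Bakelman–Pucci method [8]. Lemma 3.5 combines oscillation estimates for monotone maps, as in [2], with semigroup maximal functions, as in [3]. Definition 4.3 is a non-Euclidean relative of Fercoq's error bound for the smoothed gap [12].

## 3 Preliminaries

Throughout, $1<p\le2$, $q=p/(p-1)$, and $E$ is a separable closed subspace of a real $L_p$ space. The letter $M$ denotes constants at least $1$ that depend only on $p$. The variables $g,g_1,g_2,\dots$ are independent standard Gaussians.

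Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then
$$\phi(z,v)=\phi(z,y)+\phi(y,v)+2\langle z-y,Jy-Jv\rangle.\tag{3.1}$$
Alber's generalized projection [1] is characterized, for $y\in C$ and $w\in E^*$, by
$$y=\Pi_CJ^{-1}w\iff\langle z-y,w-Jy\rangle\le0,\quad\forall z\in C.\tag{3.2}$$
For a nonzero $m\in L_p$ with $m\ge0$, Hölder's inequality gives
$$\|t\|^2\le H_m(t):=\|m\|^{2-p}\int m^{p-2}t^2,\tag{3.3}$$
where the integrand is $0$ wherever $t=0$. For a differentiable function $h$, we write $D_h(z,x)=h(z)-h(x)-h'(x)(z-x)$.

**Definition 3.1** (see [13]) A subset of $E^*$ is *prevalent* if it contains a Borel set $G$ for which some Borel probability measure gives full measure to every translate of $G$.

In finite dimensions, prevalence means full Lebesgue measure.

**Lemma 3.2** *For $v,y,z\in E$ and $0<\theta\le1$, the following hold:*

(a) $(p-1)\|v-y\|^2\le\phi(v,y)\le M\phi(y,v)$;

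(b) $2|\langle z-y,Jv-Jy\rangle|\le M\theta^{p-1}\phi(z,y)+\theta^{-1}\phi(y,v)$;

(c) $\phi(z,v)\le M(\phi(z,y)+\phi(y,v))$;

(d) $\|Jv-Jy\|\le MR^{2-p}\|v-y\|^{p-1}$ *if* $\|v\|,\|y\|\le R$.

*Proof* For $t\ne0$ and $m=|x|+|t|$, we claim that
$$M^{-1}H_m(t)\le\phi(x+t,x)\le MH_m(t).\tag{3.4}$$
If $x$ and $t$ are linearly dependent, then $\phi(x+t,x)=H_m(t)=\|t\|^2$. Otherwise put $x_s=x+st$ and $N(s)=\|x_s\|^2$. The derivative $N'$ is absolutely continuous, and almost everywhere
$$\tfrac12N''(s)=(p-1)H_{|x_s|}(t)+(2-p)\langle t,Jx_s\rangle^2/\|x_s\|^2.$$
By (3.3), this lies between $(p-1)H_{|x_s|}(t)$ and $H_{|x_s|}(t)$. Since $\phi(x+t,x)=\int_0^1(1-s)N''(s)\,ds$, we obtain the first inequality in (a).

The upper bound in (3.4) follows from $\|x_s\|\le\|m\|$ and the scalar estimate
$$\int_0^1|\alpha+s\beta|^{p-2}ds\le M(|\alpha|+|\beta|)^{p-2}.$$
For the lower bound, use $|x_s|^{p-2}\ge m^{p-2}$ and
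$$\int_0^1(1-s)\|x_s\|^{2-p}ds\ge\int_0^1(1-s)\big|\|x\|-s\|t\|\big|^{2-p}ds\ge M^{-1}\|m\|^{2-p}.$$
This proves the claim. Since $m/2\le|x+t|+|t|\le2m$, it gives the rest of (a).

Since $\theta m\le|x|+\theta|t|\le m$, (3.4) also gives $\phi(x\pm\theta t,x)\le M\theta^p\phi(x+t,x)$. By (3.1) and $\phi(y+t,v)\ge0$,
$$2\langle t,Jv-Jy\rangle\le\phi(y+t,y)+\phi(y,v).\tag{3.5}$$
Taking $t=\pm\theta(z-y)$ proves (b). Part (c) follows from (b) and (3.1).

Finally, (3.4) implies $\phi(x+t,x)\le M(\|x\|+\|t\|)^{2-p}\|t\|^p$. Taking the supremum over $\|t\|=\|v-y\|$ in (3.5) proves (d). □

The next lemma says that, after smoothing, the Hessian at a single point controls all Bregman distances from that point.

**Lemma 3.3** *Let $Y$ be a finite-dimensional subspace of $E$. There are convex $C^2$ functions $h$ on $Y$ that converge to $\frac12\|\cdot\|^2$, together with their first derivatives, uniformly on compact sets, and that satisfy*
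$$D_h(z,x)\le\frac{h''(x)[z-x,z-x]}{2(p-1)},\quad\forall x,z\in Y.\tag{3.6}$$

*Proof* Let $w$ be the sum of the moduli of a basis of $Y$, and integrate over $\{w>0\}$. For $\eta>0$, put $m_x=(x^2+\eta^2w^2)^{1/2}$ and $h(x)=\frac12\|m_x\|^2$. Every element of $Y$ is dominated by a multiple of $w$, so we may differentiate under the integral. With $m=m_x$,
$$\begin{aligned}h''(x)[t,t]&=\|m\|^{2-p}\int m^{p-2}\Big(1-(2-p)\frac{x^2}{m^2}\Big)t^2+(2-p)\|m\|^{2-2p}\Big(\int m^{p-2}xt\Big)^2\\&\ge(p-1)H_m(t).\end{aligned}$$
By (3.3), $h(z)\le\frac12H_m(z)+\frac12\eta^2H_m(w)$, with equality at $z=x$. Hence $D_h(z,x)\le\frac12H_m(z-x)$, which proves (3.6).

As $\eta\to0$, these convex functions converge pointwise to a $C^1$ function. Such convergence is locally uniform, together with the first derivatives. □

In the next two lemmas, $(\cdot,\cdot)$ and $|\cdot|$ are Euclidean, and $\gamma$ is the law of $(s_ig_i)_{i\le n}$, where $s_i>0$. Put $\lambda_i=s_i^{-2}$. The Ornstein–Uhlenbeck semigroup is $\mathcal P_td(u)=\mathbb E\,d(U_t)$, where
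$$U_t=(e^{-\lambda_it}u_i)_i+Z_t$$
and $Z_t$ has independent centered Gaussian coordinates with variances $r_i(t)=(1-e^{-2\lambda_it})/\lambda_i$. It preserves $\gamma$.

**Lemma 3.4** (Hopf's maximal inequality; see [11, Chap. VIII]) *If $0\le d\in L_1(\gamma)$ and $d^*=\sup_{r>0}r^{-1}\int_0^r\mathcal P_td\,dt$, then $\gamma(d^*>\eta)\le\eta^{-1}\int d\,d\gamma$ for every $\eta>0$.*

**Lemma 3.5** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be firmly nonexpansive, that is, $|\Phi u-\Phi u'|^2\le(\Phi u-\Phi u',u-u')$. Suppose that $|\Phi_i|\le\alpha_i$ and that $m:=\sum\alpha_i/s_i\le1/2000$. Then:*

(a) *Outside a set of $\gamma$-measure at most $4000m$, the point $u$ satisfies $|\Phi(u+v)-\Phi(u)|\le|v|/2$ for all $v$.*

(b) $\gamma((I-\Phi)(B))\le\gamma(B)+2m$ *for every measurable set $B$.*

*Proof* (a) Put $d=\operatorname{div}\Phi$ and $S(u)=\sum\alpha_i\lambda_i|u_i|$. Monotonicity gives $\partial_i\Phi_i\ge0$, and Gaussian integration by parts gives $\int d\,d\gamma\le\int S\,d\gamma\le m$. Let $\eta=1/2000$. Outside a set of measure at most $2m/\eta$, we have $d^*(u)\le\eta$ and $S(u)\le\eta$. Fix such a point $u$ and a vector $v\ne0$.

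Choose $t\in[16|v|^2,32|v|^2]$ with $\mathcal P_td(u)\le2\eta$. Set
$$z=U_t-u,\qquad\xi=\Phi(U_t)-\Phi(u),\qquad\zeta=\Phi(u+v)-\Phi(u).$$
Both $|(\xi,z-Z_t)|$ and $|(\zeta,z-Z_t)|$ are at most $2tS(u)$. Since $r_i(t)\le2t$, integration by parts yields
$$\mathbb E|\xi|^2\le\mathbb E(\xi,z)\le2t\,\mathcal P_td(u)+2tS(u)\le6\eta t.$$
The monotonicity inequality $(\xi-\zeta,z-v)\ge0$ gives
$$(\zeta,Z_t)\le(\xi,z)+|\xi||v|+|\zeta||v|+2\eta t.$$
The right side is nonnegative. Taking the expectation of the positive part, we get
$$\Big(\frac1{2\pi}\sum r_i(t)\zeta_i^2\Big)^{1/2}\le8\eta t+\sqrt{6\eta t}\,|v|+|\zeta||v|.$$
Now $r_i(t)\ge2t-2t^2\lambda_i$ and $\sum\lambda_i\zeta_i^2\le4m^2\le4\eta^2$. So the left side is at least $\sqrt{t/\pi}\,|\zeta|-2\eta t\ge2|v||\zeta|-2\eta t$. Therefore
$$|\zeta|\le\big(320\eta+\sqrt{192\eta}\big)|v|\le|v|/2.$$

(b) The map $I-\Phi$ is nonexpansive, so its Jacobian has modulus at most $1$. The Gaussian density at $u-\Phi(u)$ is at most $e^{S(u)}$ times the density at $u$. By the area formula,
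$$\gamma((I-\Phi)(B))\le\int_Be^S\,d\gamma\le\gamma(B)+\int(e^S-1)\,d\gamma.$$
Convexity gives $\int e^Sd\gamma\le\mathbb Ee^{m|g|}\le1+m(\mathbb Ee^{|g|}-1)\le1+2m$. □

**Lemma 3.6** *For a positive sequence $\theta\in l_q$, let*
$$\mathcal N_\theta=\{b\in l_q:\ b_i\ne0\text{ for all }i,\ \inf_i|b_i|/\theta_i=0\}.$$

(a) *If $\sigma\in l_q$ is positive and $\sum\theta_i/\sigma_i=\infty$, then $(\sigma_ig_i)\in\mathcal N_\theta$ almost surely.*

(b) *If $\sum\theta_i^{q/(q+1)}=\infty$, then $l_q\setminus\mathcal N_\theta$ is not prevalent.*

*Proof* For (a), apply the second Borel–Cantelli lemma to the events $\{\sigma_i|g_i|\le\theta_i/j\}$, for each $j\ge 1$.

For (b), suppose that a measure $\mu$ witnesses prevalence. After conditioning on a ball, we may assume that $\mu$ has bounded support. Then $\sigma_i=\theta_i+(\int|b_i|^qd\mu)^{1/q}$ defines an element of $l_q$. Hölder's inequality gives
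$$\sum\theta_i^{q/(q+1)}\le\Big(\sum\theta_i/\sigma_i\Big)^{q/(q+1)}\Big(\sum\sigma_i^q\Big)^{1/(q+1)},$$
so $\sum\theta_i/\sigma_i=\infty$.

The sets $A_i=\{|b_i|\le2\sigma_i\}$ have $\mu$-measure at least $3/4$. Consequently, $\sum(\theta_i/\sigma_i)1_{A_i}(b)$ diverges on a set of positive measure. Otherwise it would be bounded on a set of measure at least $1/2$, and integration over that set would give a contradiction.

For $b\in A_i$, the probability that $|b_i+\sigma_ig_i|\le\theta_i/j$ is at least a positive absolute constant times $\theta_i/(j\sigma_i)$. Thus $b+(\sigma_ig_i)\in\mathcal N_\theta$ almost surely whenever the series diverges at $b$. By Fubini's theorem, some translate of $\mathcal N_\theta$ has positive $\mu$-measure, a contradiction. □

## 4 Main results

### 4.1 The Krasnoselskii-type subgradient extragradient algorithm

The standing assumptions are as follows.

$C_1$ The map $f:E\to E^*$ is monotone and $K$-Lipschitz, with $K>0$.

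$C_2$ The set $C\subset E$ is nonempty, compact and convex.

**Algorithm 1** (Chidume and Nnakwe, [10]) Choose $v_1\in E$ and $0<\tau<(p-1)/K$. For $k\ge1$, set
$$\begin{cases}y_k=\Pi_CJ^{-1}\big(Jv_k-\tau(f(v_k)-b)\big),\\T_k=\{w\in E:\langle w-y_k,Jv_k-\tau(f(v_k)-b)-Jy_k\rangle\le0\},\\v_{k+1}=\Pi_{T_k}J^{-1}\big(Jv_k-\tau(f(y_k)-b)\big).\end{cases}$$

**Definition 4.1** The set $\mathrm{Geo}(f,C)$ consists of those $b$ for which (1.1) has a unique solution $x^*$ and, for each $\tau\in(0,(p-1)/K)$, there is $\rho<1$ such that
$$\phi(x^*,v_{k+1})\le\rho\,\phi(x^*,v_k)\quad\text{for all }v_1\in E\text{ and }k\ge1.\tag{4.1}$$

By Lemma 3.2(a), inequality (4.1) implies $\|v_k-x^*\|^2\le\rho^{k-1}\phi(x^*,v_1)/(p-1)$.

The next lemma is [10, Lemma 4.2] with $\alpha=p-1$. It does not require weak continuity of $J$.

**Lemma 4.2** *If $x^*\in\mathrm{VI}(f-b,C)$, then*
$$\phi(x^*,v_{k+1})\le\phi(x^*,v_k)-\Big(1-\frac{\tau K}{p-1}\Big)\big(\phi(y_k,v_k)+\phi(v_{k+1},y_k)\big).$$

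**Definition 4.3** Let $\kappa>0$. We call $b$ *$\kappa$-regular* if there is $x^*\in\mathrm{VI}(f-b,C)$ such that every $y\in C$ admits $z\in C$ with
$$\phi(y,x^*)+\phi(z,x^*)\le\kappa\langle y-z,f(y)-b\rangle.\tag{4.2}$$

Since $C$ is compact, the $\kappa$-regular vectors form a closed set.

**Lemma 4.4** *If $b$ is $\kappa$-regular, then $b\in\mathrm{Geo}(f,C)$, and* (4.1) *holds with*
$$\rho=1-\frac{1-\tau K/(p-1)}{M(1+\kappa/\tau)^q}.$$

*Proof* If $y$ is a solution, then the right side of (4.2) is nonpositive, so $y=x^*$.

Now write $v=v_k$ and $y=y_k$. Choose $z$ as in (4.2), and let $\Sigma=\phi(y,x^*)+\phi(z,x^*)$. By (3.2), the bound $\tau K<p-1$ and Lemma 3.2, for $0<\theta\le1$ we have
$$\begin{aligned}\tau\langle y-z,f(y)-b\rangle&\le\langle y-z,Jv-Jy\rangle+\tau K\|y-z\|\|y-v\|\\&\le\langle y-z,Jv-Jy\rangle+\sqrt{\phi(z,y)\phi(y,v)}\\&\le M\theta^{p-1}\phi(z,y)+\theta^{-1}\phi(y,v).\end{aligned}$$
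Also $\phi(z,y)\le M\Sigma$. Hence, for some $M_1\ge1$ depending only on $p$,
$$\Sigma\le\frac\kappa\tau\big(M_1\theta^{p-1}\Sigma+\theta^{-1}\phi(y,v)\big).$$
The choice $\theta^{p-1}=1/(2M_1(1+\kappa/\tau))$ gives $\Sigma\le M(1+\kappa/\tau)^q\phi(y,v)$. By Lemma 3.2(a) and (c),
$$\phi(x^*,v)\le M(1+\kappa/\tau)^q\phi(y,v).$$
Lemma 4.2 completes the proof. □

### 4.2 Regularity of random right-hand sides

The following lemma is deterministic. It bounds a Bregman distance at all scales at once, under a condition on the value of a single divergence. No upper bound on the Hessian of $h$ is involved.

**Lemma 4.5** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex. Let $F:C\to\mathbb R^n$ be $\varepsilon$-strongly monotone and $L$-Lipschitz, with $L\ge\varepsilon>0$. Let $h$ be a convex $C^2$ function satisfying* (3.6)*, and let $c>0$. Then there is a map $X:\mathbb R^n\to C$ with the following properties.*

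(a) *We have $(X(u)-X(u'),u-u')\ge\frac\varepsilon2|X(u)-X(u')|^2$, and $d:=c\operatorname{div}(\nabla h\circ X)\ge0$ almost everywhere.*

(b) *Suppose that $X$ is differentiable at $u$ and that $d(u)\le(p-1)\varepsilon^2/(16L^2)$. Then $x=X(u)$ belongs to $\mathrm{VI}(F-u,C)$, and*
$$cD_h(z,x)\le(F(x)-u,z-x)+\tfrac\varepsilon4|z-x|^2,\quad\forall z\in C.\tag{4.3}$$

*Proof* Put $\psi=\frac\varepsilon4|\cdot|^2-ch$. Let $\hat\psi$ be the convex envelope of $\psi|_C$, extended by $+\infty$ outside $C$. The convex hull of the graph of $\psi|_C$ is compact. Thus $\hat\psi$ is lower semicontinuous, and each of its values on $C$ is attained by a finite convex combination.

The map
$$B=F-\nabla\psi=F-\tfrac\varepsilon2I+c\nabla h$$
is $\frac\varepsilon2$-strongly monotone on $C$. Define $X(u)$ to be the solution of
$$u-B(x)\in\partial\hat\psi(x).$$
A solution exists by Brouwer's theorem, applied to $x\mapsto\operatorname{prox}_{\hat\psi}(x-B(x)+u)$. Strong monotonicity gives uniqueness and the first assertion of (a). In particular, $X$ is Lipschitz.

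At a point of differentiability, write $x=X(u)$, $N=X'(u)$ and $P=ch''(x)$. Both $P$ and $N_s=(N+N^{\mathsf T})/2$ are positive semidefinite. Hence $d(u)=\operatorname{tr}(PN_s)\ge0$, which proves (a). We shall also use the inequalities
$$(Pe,NPe)\le d(u)(Pe,e),\qquad|N^{\mathsf T}v|^2\le\tfrac2\varepsilon(v,Nv).\tag{4.4}$$
The first holds because $P^{1/2}N_sP^{1/2}$ is positive semidefinite with trace $d(u)$. For the second, (a) says that $\|\varepsilon N-I\|\le1$, and this inequality is preserved by transposition.

Suppose first that $\hat\psi(x)=\psi(x)$. Then $\psi(z)-\psi(x)\ge(u-B(x),z-x)$ on $C$, which is (4.3). Replacing $z$ by $x+t(z-x)$ and letting $t\downarrow0$ shows that $x\in\mathrm{VI}(F-u,C)$.

It remains to exclude $\hat\psi(x)<\psi(x)$ under the hypothesis of (b). In that case, write
$$x=\sum\mu_jx_j,\qquad\hat\psi(x)=\sum\mu_j\psi(x_j),$$
where $x_j\in C$, $\mu_j>0$ and $\sum\mu_j=1$. Then $\sum\mu_jD_\psi(x_j,x)<0$. So some $e=x_j-x$ satisfies
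$$\tfrac\varepsilon4|e|^2<cD_h(x_j,x)\le\frac{(Pe,e)}{2(p-1)}.\tag{4.5}$$

The affine minorant $z\mapsto\hat\psi(x)+(u-B(x),z-x)$ of $\hat\psi$ agrees with $\psi$ at every $x_j$, since their weighted averages agree. It therefore agrees with $\hat\psi$ on $[x,x+e]$. It follows that
$$X\big(u+B(x+te)-B(x)\big)=x+te,\quad0\le t\le1.$$
The map $F-\frac\varepsilon2I$ is $L$-Lipschitz, because $F$ is $\varepsilon$-strongly monotone. Taking difference quotients along a suitable sequence $t\downarrow0$, we find $w$ with
$$e=N(w+Pe),\qquad|w|\le L|e|.$$

Put $a^2=(Pe,e)>0$. Pairing this identity with $Pe$ and using (4.4), we get
$$a^2\le d(u)a^2+L|e|\,a\sqrt{2d(u)/\varepsilon}.$$
By (4.5), this implies
$$1\le d(u)+\frac{2L}\varepsilon\sqrt{\frac{d(u)}{p-1}}\le\frac1{16}+\frac12,$$
a contradiction. □

We now fix a finite or infinite biorthogonal system $(e_i,e_i^*)$ in $E\times E^*$. Let $a_i>0$ be such that $\sum t_ie_i$ converges uniformly for $|t_i|\le a_i$. The sums form a compact set, denoted by $\mathcal B(a)$. Define
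$$\ell_i(r)=\sup\{|\langle e_i,Jx-Jx'\rangle|:x,x'\in\mathcal B(a),\ \|x-x'\|\le r\}.$$

**Lemma 4.6** *Assume $C_1$, $C_2$ and $C\subset\mathcal B(a)$. Let $b$ be a random element of $E^*$ with $\langle e_i,b\rangle=\sigma_ig_i$, where $\sigma_i>0$. Suppose that positive numbers $\omega_i$ satisfy*
$$\Big\|\sum t_ie_i\Big\|^2\le\sum\omega_it_i^2\ \text{ for all finite sums},\qquad W:=\sum\frac{\omega_ia_i}{\sigma_i}<\infty.$$
*Given $\delta\in(0,1)$, put $\varepsilon=\delta/(10^4W)$, and suppose that*
$$V:=\sum\sigma_i^{-1}\,\mathbb E\Big[|g|\,\ell_i\Big(2\sqrt{\sigma_ia_i|g|/\varepsilon}\Big)\Big]<\infty.$$
*Then, with probability at least $1-\delta$, the vector $b$ is $\kappa$-regular with*
$$\kappa=\frac{512\,V(1+K/\varepsilon)^2}{(p-1)\delta}.$$

*Proof* **Step 1: Reduction to finite dimensions.** Let $P_nx=\sum_{i\le n}\langle x,e_i^*\rangle e_i$, $Y=P_nE$ and $C^n=P_nC\subset\mathcal B(a)$. Give $Y$ the Euclidean norm $|\cdot|$ for which the vectors $e_i/\sqrt{\omega_i}$ are orthonormal. Identify functionals restricted to $Y$ with vectors of $Y$.

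Since $\|\cdot\|\le|\cdot|$, the restricted map $f$ is monotone and $K$-Lipschitz in this norm. The restricted vector $b$ has law $\gamma$ with $s_i=\sigma_i/\sqrt{\omega_i}$. The coordinates of points of $C^n$ are bounded by $\sqrt{\omega_i}\,a_i$.

By Lemma 3.3, choose $h$ satisfying (3.6) such that $|2D_h-\phi|\le1/n$ on $C^n\times C^n$ and
$$\sum_{i\le n}\sigma_i^{-1}\sup_{x\in C^n}|h'(x)e_i-\langle e_i,Jx\rangle|\le V.$$
Put $F=f+\varepsilon I$, $L=K+\varepsilon$ and $c=8/\kappa$. Let $x(u)$ be the unique point of $\mathrm{VI}(F-u,C^n)$.

**Step 2: Most $u$ are good.** The map $\Phi=\varepsilon x(\cdot)$ satisfies the hypotheses of Lemma 3.5 with $m\le\varepsilon W$. So, outside a set of measure at most $4000\varepsilon W$,
$$|x(u+v)-x(u)|\le\frac{|v|}{2\varepsilon},\quad\forall v\in Y.\tag{4.6}$$

Let $X$ be the map from Lemma 4.5 for the set $C^n$. Write $u=(s_ig_i)$, and let $u^i$ be $u$ with its $i$th coordinate replaced by $0$. Lemma 4.5(a) gives
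$$\tfrac\varepsilon2|X(u)-X(u^i)|^2\le2\sigma_ia_i|g_i|.$$
Since $X(u^i)$ is independent of $g_i$, it follows that
$$\sum_{i\le n}\sigma_i^{-1}\mathbb E\big[g_i\langle e_i,JX(u)\rangle\big]=\sum_{i\le n}\sigma_i^{-1}\mathbb E\big[g_i\langle e_i,JX(u)-JX(u^i)\rangle\big]\le V.$$
Gaussian integration by parts and the choice of $h$ now give
$$\int\operatorname{div}(\nabla h\circ X)\,d\gamma=\sum_{i\le n}\sigma_i^{-1}\mathbb E\big[g_i\,h'(X(u))e_i\big]\le2V.$$
The integrand is nonnegative. By Markov's inequality and Lemma 4.5(b), inequality (4.3) holds on $C^n$ with $x=x(u)$, outside a set of measure at most
$$\frac{32cVL^2}{(p-1)\varepsilon^2}=\frac\delta2.$$

**Step 3: Return to $b$.** For any $b$, choose $x_n\in\mathrm{VI}(f-b,C^n)$ and put $u=b+\varepsilon x_n$. Then $x(u)=x_n$ and $b=u-\Phi(u)$. By Lemma 3.5(b), this point $u$ satisfies both (4.3) and (4.6) with probability at least $1-\delta/2-4002\varepsilon W\ge1-\delta$.

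Fix such a $b$, and let $y\in C^n$. Put
$$z=x(b+\varepsilon y),\qquad\Gamma=\langle y-z,f(y)-b\rangle.$$
By (4.6), $|z-x_n|\le\frac12|y-x_n|$. Thus $|z-x_n|\le|y-z|$ and $|y-x_n|\le2|y-z|$.

Test the variational inequality defining $z$ at $y$ and at $x_n$. Together with monotonicity, this gives
$$\Gamma\ge\varepsilon|y-z|^2,\qquad\langle z-x_n,f(x_n)-b\rangle\le\varepsilon(y-z,z-x_n)\le\Gamma.$$
Since $F(x_n)-u=f(x_n)-b$, inequality (4.3) yields
$$cD_h(z,x_n)\le\tfrac54\Gamma,\qquad cD_h(y,x_n)\le\langle y-x_n,f(y)-b\rangle+\Gamma.$$
Put $z'=(x_n+3z)/4$. By convexity, $D_h(z',x_n)\le D_h(z,x_n)$. Therefore
$$c\big(D_h(y,x_n)+D_h(z',x_n)\big)\le\langle y-x_n,f(y)-b\rangle+3\Gamma=4\langle y-z',f(y)-b\rangle,$$
and so
$$\phi(y,x_n)+\phi(z',x_n)\le\kappa\langle y-z',f(y)-b\rangle+2/n.\tag{4.7}$$

**Step 4: Passage to the limit.** With probability at least $1-\delta$, the conclusion of Step 3 holds for infinitely many $n$. We have $P_n\to I$ uniformly on $C$. Hence a subsequence of the corresponding points $x_n$ converges to some $x^*\in\mathrm{VI}(f-b,C)$.

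Given $y\in C$, apply (4.7) to $P_ny$. Along a further subsequence, the points $z'$ converge to a point of $C$. The limiting inequality is (4.2). □

### 4.3 The exact threshold in $l_p$

**Theorem 4.7** *Let $E=l_p$, $1<p\le2$. Let $a\in l_p$ be a positive sequence, and let $\mathcal B(a)=\{x:|x_i|\le a_i\ \forall i\}$. Call $(f,C)$ admissible if $C_1$ and $C_2$ hold and $C\subset\mathcal B(a)$.*

(i) *Let $\sigma\in l_q$ be positive, let $b=(\sigma_ig_i)$, and put*
$$W=\|a\|^{2-p}\sum_i\frac{a_i^{p-1}}{\sigma_i}.$$
*If $W<\infty$, then for every admissible pair, $b\in\mathrm{Geo}(f,C)$ almost surely. Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$ one can take*
$$\rho=1-\frac{1-\tau K/(p-1)}{M\big(1+W/(\tau\delta)\big)^{3q}}.\tag{4.8}$$
*If $W=\infty$, then almost surely $b\notin\mathrm{Geo}(0,\mathcal B(a))$.*

(ii) *The set $\mathrm{Geo}(f,C)$ is prevalent for every admissible pair if and only if*
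$$\sum_ia_i^{p(p-1)/(2p-1)}<\infty.\tag{4.9}$$

*Proof* **Sufficiency.** Suppose that $W<\infty$. Apply Lemma 4.6 to the unit vector basis with $\omega_i=\|a\|^{2-p}a_i^{p-2}$. These weights are allowed by (3.3), and they give the stated value of $W$.

On $\mathcal B(a)$ we have $|(Jx)_i|=\|x\|^{2-p}|x_i|^{p-1}\le\|a\|^{2-p}a_i^{p-1}$. Thus $V\le2W$. Since $\tau K<1$, we obtain $1+\kappa/\tau\le M(1+W/(\tau\delta))^3$. Lemma 4.4 gives (4.8). Letting $\delta\downarrow0$ gives the almost sure statement.

Put $\theta_i=a_i^{p-1}$. Condition (4.9) says that $\sum\theta_i^{q/(q+1)}<\infty$. In that case, $\sigma_i=\theta_i^{1/(q+1)}$ defines an element of $l_q$ with $W<\infty$. Let $G$ be the Borel set of vectors that are $\kappa$-regular for some $\kappa$. Applying the preceding argument to $f-b_0$, for each $b_0\in l_q$, shows that every translate of $G$ has full Gaussian measure. Hence $\mathrm{Geo}(f,C)$ is prevalent.

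**Necessity.** Let $f=0$ and $C=\mathcal B(a)$. By (3.2), one step of the algorithm sends $v$ to $y=\Pi_CJ^{-1}(Jv+\tau b)$.

Put $\nu=Jv+\tau b-Jy$. Again by (3.2), $\nu_j=0$ if $|y_j|<a_j$, and $\nu_jy_j\ge0$ for every $j$. Consequently,
$$\operatorname{sgn}y_j=\operatorname{sgn}(Jv+\tau b)_j,\qquad|(Jy)_j|\le|(Jv)_j|+\tau|b_j|.\tag{4.10}$$

Let $b\in\mathcal N_\theta$. The unique solution is $x^*=(a_j\operatorname{sgn}b_j)$. Fix $i$ and start from $v=x^*-x_i^*e_i$. By (4.10), $\nu_j\ne0$ implies $y_j=x_j^*$. Thus $\langle x^*-y,\nu\rangle=0$. Since $v\in C$, we also have
$$\phi(y,v)\le2\langle y-v,Jy-Jv\rangle\le2\tau\langle y-v,b\rangle.$$
It follows from (3.1) that
$$\phi(x^*,v)-\phi(x^*,y)\le2\tau\langle x^*-v,b\rangle=2\tau a_i|b_i|.$$
On the other hand, $\phi(x^*,v)=\|a\|^2-\|v\|^2\ge\|a\|^{2-p}a_i^p$. So (4.1) would force
$$(1-\rho)\|a\|^{2-p}\le2\tau|b_i|/\theta_i\quad\text{for every }i,$$
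which is impossible.

Hence $\mathcal N_\theta$ is disjoint from $\mathrm{Geo}(0,\mathcal B(a))$. The two parts of Lemma 3.6 give the negative assertions in (i) and (ii). □

**Corollary 4.8** *In Theorem 4.7, let $a_i=i^{-s}$ with $s>1/p$, and put $s_p=\frac1p+\frac1{p-1}$.*

(a) *If $s>s_p$, then $\mathrm{Geo}(f,C)$ is prevalent for every admissible pair.*

(b) *If $s\le s_p$, take $f=0$, $C=\mathcal B(a)$, $v_1=0$ and any $\tau>0$. Then the set of $b$ for which $\|v_k-x^*\|=O(\rho^k)$, for some solution $x^*$ and some $\rho<1$, is not prevalent.*

*Proof* The exponent in (4.9) is $1/s_p$, which proves (a).

For (b), suppose that all $b_i\ne0$ and that $\|v_k-x^*\|=O(\rho^k)$. By Lemma 3.2(d), $Jv_k\to Jx^*$ geometrically. Thus there is $A>0$ such that, for every $i$ and $k=\lceil A\log(i+1)\rceil$,
$$\tfrac12\|a\|^{2-p}a_i^{p-1}\le|(Jv_k)_i|\le k\tau|b_i|.$$
The second inequality follows from (4.10).

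Hence $b\notin\mathcal N_\theta$, where now $\theta_i=a_i^{p-1}/\log(i+1)$. For $s\le s_p$, the series $\sum\theta_i^{q/(q+1)}$ diverges, so Lemma 3.6(b) applies. □

### 4.4 A convergence theorem in $L_p$

The Kolmogorov width $d_n(C)$ is the infimum of $\sup_{x\in C}\operatorname{dist}(x,Y)$ over subspaces $Y\subset E$ of dimension at most $n$.

**Theorem 4.9** *Let $E$ be a separable closed subspace of $L_p$, $1<p\le2$. Let $C\subset E$ be nonempty, compact and convex, with $d_n(C)=O(n^{-16/(p-1)})$. Then there is a centered Gaussian vector $b$ in $E^*$ such that, for every monotone Lipschitz $f:E\to E^*$, we have $b\in\mathrm{Geo}(f,C)$ almost surely. Moreover, $\mathrm{Geo}(f,C)$ is prevalent for every such $f$.*

*Proof* Put $s=16/(p-1)$ and $N_k=2^{2^k}$, so that $N_k=N_{k-1}^2$. By adding approximating subspaces of dimensions at most $N_j/2$, we obtain $\{0\}=E_0\subset E_1\subset\cdots$ and $A>0$ with
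$$\dim E_k\le N_k,\qquad\operatorname{dist}(x,E_k)\le AN_k^{-s}\quad(x\in C,\ k\ge0).$$

We construct projections $R_k$ with kernel $E_k$ and $\|R_k\|\le N_k-1$, starting from $R_0=I$. Put $F_k=E_k\cap R_{k-1}E$. By the Kadec–Snobar theorem [18], there is a projection $Q_k$ of $R_{k-1}E$ onto $F_k$ with norm at most $\sqrt{N_k}=N_{k-1}$. Then $R_k=(I-Q_k)R_{k-1}$ has the required properties.

Choose an Auerbach basis in each $F_k$, that is, a basis of unit vectors whose coordinate functionals have norm one [18]. Compose these functionals with $Q_kR_{k-1}$. This gives a biorthogonal system $(e_i,e_i^*)$ whose $k$th block has at most $N_k$ elements.

In the $k$th block, $\|e_i^*\|\le N_k$ and $e_i^*$ vanishes on $E_{k-1}$. Hence
$$|\langle x,e_i^*\rangle|\le a_i:=AN_k^{1-s/2}\quad(x\in C).$$
We have $\sum a_i<\infty$, and $\|R_kx\|\le AN_k^{1-s}\to0$ on $C$. Thus $C\subset\mathcal B(a)$.

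In the $k$th block, take $\sigma_i=N_k^{-3}$ and $\omega_i=N_k^2$. The series $b=\sum\sigma_ig_ie_i^*$ converges absolutely almost surely. Since $\sum1/\omega_i\le1$, the norm inequality in Lemma 4.6 follows from the Cauchy–Schwarz inequality. Moreover,
$$W\le A\sum_kN_k^{7-s/2}<\infty.$$
By Lemma 3.2(d), for each $\varepsilon>0$ the quantity $V$ is at most a constant multiple of
$$\sum_i\sigma_i^{-1}(\sigma_ia_i)^{(p-1)/2}\le A^{(p-1)/2}\sum_kN_k^{-(p-1)}<\infty.$$

Lemmas 4.6 and 4.4 give the almost sure statement. Prevalence follows by applying the same argument to $f-b_0$, as in Theorem 4.7. □

### 4.5 A convergence theorem for a convex feasibility problem

Let $S_i:E\to E$, $i\ge1$, be relatively nonexpansive maps. The only property we need is that $\phi(x^*,S_ix)\le\phi(x^*,x)$ whenever $S_ix^*=x^*$. Following [14], put
$$Sx=J^{-1}\sum_i\delta_i\big(\gamma_iJx+(1-\gamma_i)JS_ix\big),\qquad\delta_i,\gamma_i\in(0,1),\quad\sum_i\delta_i=1.$$

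**Algorithm 2** (Chidume and Nnakwe, [10]) Fix $\beta\in(0,1)$. Let $t_k$ be the result of one step of Algorithm 1 from $v_k$, and set
$$v_{k+1}=J^{-1}\big(\beta Jv_k+(1-\beta)JSt_k\big).$$

**Corollary 4.10** *Assume $C_1$. Let $C$ satisfy the hypotheses of Theorem 4.9, or let it be a nonempty closed convex subset of a box in $l_p$ satisfying* (4.9)*. Then there is a prevalent set of $b$, independent of the family $(S_i)$, with the following property. Whenever* (1.1) *has a solution fixed by every $S_i$, Algorithm 2 converges to it in norm at a geometric rate.*

*Proof* Let $b\in\mathrm{Geo}(f,C)$, and suppose that its unique solution $x^*$ is fixed by every $S_i$. Convexity of $w\mapsto\phi(x^*,J^{-1}w)$ gives $\phi(x^*,St_k)\le\phi(x^*,t_k)$. The same convexity and (4.1) then give
$$\phi(x^*,v_{k+1})\le\big(\beta+(1-\beta)\rho\big)\phi(x^*,v_k).\qquad\square$$

## 5 Discussion

- Theorems 4.7 and 4.9 concern the algorithm of [10] without modification, over its whole range of steps. For the sets and right-hand sides that they cover, they replace weak convergence by norm convergence at a geometric rate and remove the hypothesis on $J$.
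- Theorem 4.9 applies to every nonempty closed convex subset of $L_p((0,1)^d)$ that is bounded in $W^{m,p}$ with $m\ge16d/(p-1)$. Indeed, piecewise polynomial approximation gives $d_n(C)=O(n^{-m/d})$. Further convex constraints, such as obstacles, are allowed.
- Formula (4.8) also holds in $l_p^n$, with the same proof. If $C\subset[-1,1]^n$ and $\sigma_i=\sigma$, then $W=n^{2/p}/\sigma$. For fixed $p$ and $\tau K$, with probability at least $1-\delta$, the number of steps needed to halve $\phi(x^*,v_k)$ is polynomial in $n$, $K/\sigma$ and $1/\delta$.
- Compactness alone is insufficient. The critical box in Corollary 4.8 has widths $O(n^{-1/(p-1)})$, so the constant $16$ in Theorem 4.9 cannot be replaced by $1$. We do not claim that $16$, or the exponent $3q$ in (4.8), is optimal.
- The proof of Theorem 4.9 uses the structure of $L_p$ through Lemmas 3.2 and 3.3. We do not know whether a similar theorem holds in every uniformly smooth and 2-uniformly convex space.

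## 6 Conclusion

For $1<p\le2$, the Krasnoselskii-type subgradient extragradient algorithm converges geometrically on sufficiently thin compact convex subsets of separable $L_p$ spaces, for every monotone Lipschitz operator and a prevalent set of right-hand sides. For boxes in $l_p$, the required thinness is exactly $\sum a_i^{p(p-1)/(2p-1)}<\infty$. Geometric convergence persists when a countable family of relatively nonexpansive maps is included, provided that a common solution exists.
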